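# A Trade-off Between Size and Speed in Mapping Bayesian Networks to Two-Layer Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast a two-layer Boltzmann machine can sample the posterior of a Bayesian network, if the mapping from network to machine may be chosen freely. Our machines have binary nodes, arbitrary real weights and a bounded number of feature nodes per variable. They run at a fixed temperature and must reproduce each posterior probability within a factor $e$.

For a typical network whose posterior is a high-temperature $p$-spin model on $N$ variables, sequential Gibbs sampling has relaxation time $O(N)$ under every clamping. We prove that for $p\ge3$, every polynomial-size machine that is accurate under all clampings has relaxation time at least $\exp(N^{p/2-1-o(1)})$ under some clamping with a single free variable. For $p=2$ there is no such loss.

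For machines with one feature node per variable, the evidence can even be fixed in advance. Given $0<\varepsilon<1/2$ and $\alpha\ge1$, there are networks with $2n$ free variables and sequential relaxation time $O(n^3)$ for which every such machine has more than $\exp(n^{1/2-\varepsilon})$ pattern nodes or relaxation time above $\exp(n^\alpha)$. A size restriction is necessary, since a machine of exponential size need only lose a quadratic factor.

## 1 Introduction

Myllymäki [16] proposed replacing sequential simulated annealing on a Bayesian network by a parallel process on a two-layer Boltzmann machine, now usually called a *restricted Boltzmann machine*. One layer of *feature nodes* holds the values of the variables, and the other has a *pattern node* for each entry of the probability tables. A whole layer is updated at once, but the resulting process is no longer the original one. In his experiments, with up to 32 variables, the gain from parallelism outweighed this loss. It is natural to ask whether the loss belongs to that particular mapping or to the architecture. If the sequential sampler is fast, is there always *some* small machine that is also fast?

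Earlier work treats size and speed separately. Machines of exponential size approximate every distribution [12], and polynomial size suffices for interactions of bounded order [15]. Superpolynomial lower bounds on size are known for other targets, under a bound on the weights or a complexity assumption [13, 20]. Mixing times have been analysed for specified families of machines [7, 10, 23], and layerwise updating has been compared with single-node updating of the same machine [8].

Closest to our question are two studies from physics. Roussel, Cocco and Monasson [21] argue that layerwise sampling does not cross the barriers of the target faster than local sampling. Dabelow and Ueda [5] report a trade-off between accuracy and autocorrelation time, based on experiments and heuristic arguments. We know of no earlier exponential lower bound that covers all small machines for a target on which local sampling is fast.

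In this study we prove two such bounds. Both concern machines that run at a fixed temperature and reproduce every probability within a factor $e$, and neither restricts the weights.

The first bound (Proposition 6.1) allows any bounded number of feature nodes per variable. As in [16], one machine must serve for all clampings. For high-temperature $p$-spin networks with $p\ge3$, the best polynomial-size machine then has worst-case relaxation time between $\exp(N^{p/2-1-o(1)})$ and $\exp(O(N^{(p-1)/2}))$. These targets are easy in other respects: the sequential sampler relaxes in $O(N)$ steps [1, 3], and other parallel algorithms sample them in sublinear time [2]. The second bound (Proposition 6.2) assumes one feature node per variable, and holds even if the machine is built for one fixed body of evidence.

The idea is that a machine can change a variable quickly only if the distribution of its pattern layer barely moves. Most pattern nodes of a fast machine are therefore nearly constant. We show in section 5 that such a machine collapses on a random subcube to a function with few parameters, too few to describe a random polynomial. Random restrictions were used against threshold circuits by Kane and Williams [9], and networks with rarely active nodes were studied by Awasthi et al. [4], whose sensitivity bounds depend on the size of the weights.

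## 2 Bayesian networks and sequential sampling

We write $c$ and $C$ for positive constants, which may change from line to line and may depend on parameters declared fixed. The number of variables is always taken sufficiently large.

A *configuration* is a vector $x\in\{\pm1\}^N$. We write $x^u$ for $x$ with coordinate $u$ flipped, and $x_A=\prod_{i\in A}x_i$. A *potential* $V(x)=\sum_A J_Ax_A$ defines the distribution $\mu(x)\propto e^{V(x)}$.

This distribution is the posterior of a simple Bayesian network. Take $N$ independent uniform root variables. For each nonempty $A$ with $J_A\neq0$, add a binary child with parent set $A$ that equals 1 with probability $\frac12\exp(J_Ax_A-|J_A|)$, and observe the value 1 at every child. These observations are permanent. By a *variable* we mean a root, and a *clamping* fixes some of the variables in addition.

For a reversible Markov chain, let $Q(a,a')$ be the stationary probability of a step from $a$ to $a'$. The *relaxation time* is
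$$\tau=\sup_f\frac{\operatorname{Var}f}{\mathcal E(f)},\qquad \mathcal E(f)=\sum_{\{a,a'\}}Q(a,a')\,(f(a)-f(a'))^2 .$$
Taking $f$ to be the indicator of a set $\Gamma$, with $\nu$ the stationary distribution, gives
$$\sum_{a\in\Gamma,\;a'\notin\Gamma}Q(a,a')\ \ge\ \nu(\Gamma)(1-\nu(\Gamma))/\tau. \tag{1}$$
The *sequential sampler* picks a free variable uniformly and redraws it from its conditional distribution. We denote its relaxation time by $\tau_{\rm seq}$.

Our examples are built from the random polynomial
$$P(x)=\sum_{|A|=p}g_Ax_A ,$$
where $p\ge2$ is fixed and the $g_A$ are independent standard Gaussians.

**Lemma 2.1** With probability $1-o(1)$, for all $u$ and all configurations $x$,
$$\sum_{A\ni u}g_A^2\le 2N^{p-1},\qquad |P(x)|\le CN^{(p+1)/2},\qquad \|\nabla^2P(x)\|\le CN^{(p-1)/2},$$
where the last norm is the operator norm.

**Proof:** The first claim is a chi-square tail bound. The second is a union bound over $2^N$ Gaussians of variance at most $N^p$. For a unit vector $v$, the Gaussian $v^{\mathsf T}\nabla^2P(x)v$ has variance at most $p^2\sum_A\sum_{i\ne j\in A}v_i^2v_j^2\le p^2N^{p-2}$. A union bound over $x$ and over a $\frac14$-net of the sphere with at most $9^N$ points gives the third. □

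Anari et al. [3, Theorem 2] prove that there is an absolute constant $A_0>0$ such that $\tau_{\rm seq}=O(N)$ whenever $\|\nabla^2V(x)\|\le A_0$ for all configurations $x$. Clamping replaces the Hessian by a principal submatrix. Hence there is a constant $\gamma_p\in(0,1]$ such that for fixed $0<\gamma\le\gamma_p$ the *$p$-spin network*, with potential
$$V=\gamma N^{-(p-1)/2}P, \tag{2}$$
has $\tau_{\rm seq}=O(N)$ under every clamping, with probability $1-o(1)$.

## 3 Two-layer Boltzmann machines

**Definition 3.1** In a *machine of block size $d$*, the binary feature nodes are partitioned into $N$ blocks of at most $d$ nodes, one block for each variable. Two states of each block code the two values of the variable. There are also $M\ge1$ pattern nodes. A feature state $a$ and a pattern state $h\in\{0,1\}^M$ have probability
$$\pi(a,h)\propto\exp\Big(\ell(a)+\sum_{j=1}^M h_jI_j(a)\Big),$$
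where $\ell$ and the *net inputs* $I_j$ are arbitrary affine functions.

The temperature is absorbed into the weights, and the observed children only contribute biases. We identify a configuration with the feature state that codes it. Clamping a variable fixes its whole block.

Put $\operatorname{sp}(t)=\ln(1+e^t)$ and $\sigma=\operatorname{sp}'$. The marginal of the feature layer is $\nu(a)\propto e^{F(a)}$, where
$$F(a)=\ell(a)+\sum_j\operatorname{sp}(I_j(a)).$$
One *round* redraws all pattern nodes and then all free feature nodes. This is a reversible chain on feature states, with
$$Q(a,a')=\sum_h\frac{\pi(a,h)\pi(a',h)}{\pi(h)},\qquad \mathcal E(f)=\mathbb E\operatorname{Var}(f\mid h). \tag{3}$$
We denote its relaxation time by $\tau_{\rm BM}$. Under a clamping, $\mu$, $\nu$ and $\pi$ denote the conditioned distributions.

**Definition 3.2** A machine has *error $\eta$* under a clamping if $e^{-\eta}\le\nu(x)/\mu(x)\le e^{\eta}$ for all configurations $x$ that agree with the clamping.

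For binary variables the machine of [16] has $d=2$. If its biases are read as thresholds, then at any fixed temperature its error tends to zero as its shift parameter $\lambda^*$ grows.

We measure the movement of the pattern layer by the Bhattacharyya distance, which we call the *cost*:
$$D(a,a')=-\ln\sum_h\sqrt{\pi(h|a)\pi(h|a')}=\sum_j\left[\frac{\operatorname{sp}(I_j(a))+\operatorname{sp}(I_j(a'))}2-\operatorname{sp}\Big(\frac{I_j(a)+I_j(a')}2\Big)\right].$$
Let $\Phi(a)\in\mathbb R^{2M}$ have the coordinates $\sqrt{\sigma(I_j(a))}$ and $\sqrt{\sigma(-I_j(a))}$. The *spread* of the machine is
$$S=\mathbb E\,\|\Phi(x)-\mathbb E\Phi(x)\|^2,$$
where $x$ is a uniformly random configuration.

**Lemma 3.3** The following hold under any clamping.

1. If $a\ne a'$, then $Q(a,a')\le\exp(-\frac12\|\Phi(a)-\Phi(a')\|^2)$.
2. If $d=1$, the error is $\eta$, and $D(x,x^u)\le D_0$ for all $x$ and $u$, then $\tau_{\rm BM}\le e^{2D_0+2\eta}\tau_{\rm seq}$.

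**Proof:** We have $\pi(h)\ge\pi(a,h)+\pi(a',h)\ge\sqrt{\pi(a,h)\pi(a',h)}$, so (3) gives $Q(a,a')\le e^{-D(a,a')}$. If $D_j$ is the term of node $j$ in the cost, then $\|\Phi(a)-\Phi(a')\|^2=\sum_j2(1-e^{-D_j})\le2D(a,a')$. This proves the first claim.

For the second, let $u$ be free, and let $x_{-u}$ denote the other coordinates. Then $\mathcal E(f)\ge\mathbb E\operatorname{Var}(f\mid h,x_{-u})$. On the right, the coefficient of $(f(x)-f(x^u))^2$ is
$$\sum_h\frac{\pi(x,h)\pi(x^u,h)}{\pi(x,h)+\pi(x^u,h)}\ \ge\ e^{-2D_0}\frac{\nu(x)\nu(x^u)}{\nu(x)+\nu(x^u)}\ \ge\ e^{-2D_0-\eta}\frac{\mu(x)\mu(x^u)}{\mu(x)+\mu(x^u)},$$
where the first step is the Cauchy–Schwarz inequality. Averaging over $u$ shows that $\mathcal E(f)$ is at least $e^{-2D_0-\eta}$ times the corresponding form of the sequential sampler. Finally, $\operatorname{Var}_\nu f\le e^\eta\operatorname{Var}_\mu f$. □

## 4 Three mappings

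We first record what can be achieved. The first mapping below is a version of the one in [16], with the activation probabilities of Edwards and Sokal [6]. The second has a node for each configuration, as in [12], with weights chosen to keep the cost low. The third imitates Gaussian auxiliary variables [14].

**Proposition 4.1** Fix $0<\eta\le1$. In each of the following cases there is a machine with $d=1$ that, under every clamping, has error $\eta$ and satisfies the stated bound.

1. If $V$ has $m$ monomials of degree at most $p$, we can have $M\le2^pm$ and $\tau_{\rm BM}\le Ce^{2W}\tau_{\rm seq}$, where $W=\max_u\sum_{A\ni u}|J_A|$.
2. For any $V$, we can have $M=2^N$ and $\tau_{\rm BM}\le CN^2\tau_{\rm seq}$.
3. If $V=\frac12x^{\mathsf T}Jx$ with $J$ symmetric and zero on the diagonal, we can have $M\le C(N+\|J\|^2N^3)$ and $\tau_{\rm BM}\le Ce^{\|J\|}\tau_{\rm seq}$.

**Proof:** By Lemma 3.3, it suffices to make $F-V$ lie within $\eta/2$ of a constant and to bound the cost of a flip. Below, dist is the Hamming distance and $\Lambda$ is a large number.

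(1) For each monomial $A$ and each $y\in\{\pm1\}^A$ with $J_Ay_A>0$, take a node with input $\ln(e^{2|J_A|}-1)-\Lambda\operatorname{dist}(x|_A,y)$. As $\Lambda\to\infty$, the nodes of $A$ contribute $J_Ax_A+|J_A|$ to $F$. Their cost for flipping $u$ tends to $|J_A|$ if $u\in A$, and is zero otherwise.

(2) For each configuration $y$, put $\lambda_y=V(y)+\Lambda$ and take a node with input $\lambda_y-(\lambda_y+\ln N)\operatorname{dist}(x,y)$. As $\Lambda\to\infty$, we get $F(x)-\Lambda\to V(x)+N\ln(1+1/N)$. In this limit the nodes of $x$ and $x^u$ each cost $\frac12\ln(N+1)$. The nodes of their $2(N-1)$ other neighbours each cost $\frac12\ln(1+1/N)$, and the rest cost nothing. The total is at most $\ln(N+1)+1$.

(3) Write $J+\|J\|\,\mathrm{Id}=\sum_{i=1}^Nv_iv_i^{\mathsf T}$, and take $R$ nodes with input $2v_i\cdot x/\sqrt R$ for each $i$. We have $\operatorname{sp}(2t)=t+\ln2+\ln\cosh t$, and we cancel the linear terms with $\ell$. Since $|\ln\cosh t-t^2/2|\le t^4/12$, the difference $F-V$ is within $(2\|J\|N)^2/(12R)$ of a constant, so $R\le C(1+\|J\|^2N^2)$ suffices. Since $(\ln\cosh)''\le1$, the cost of flipping $u$ is at most $\frac12\sum_iv_{iu}^2=\frac12\|J\|$. □

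## 5 Compressing a machine on a subcube

In this section we look only at configurations, on which $\ell$ and the $I_j$ are affine functions of $x$. Probabilities refer to the uniform distribution. A *halfspace* is a set $\{x:w\cdot x>t\}$. An *$r$-piece function* has the form $\ell_0+\sum_{i=1}^r\mathbf 1_{H_i}\ell_i$, with halfspaces $H_i$ and affine functions $\ell_i$.

The first step separates $F$ into terms that may be huge but are rarely present, and terms with controlled coefficients.

**Lemma 5.1** There are affine functions $\ell_j$, halfspaces $G_j$, and real numbers $m_H$ indexed by halfspaces, such that
$$F=\ell_0+\sum_{j=1}^M\mathbf 1_{G_j}\ell_j+\sum_Hm_H\mathbf 1_H,$$
$$\sum_j\Pr(G_j)+\sum_H|m_H|\Pr(H)\le CS,\qquad\sum_H|m_H|\le CM\sqrt N .$$

**Proof:** Consider one node, with input $I=\theta+Z$ and $Z=w\cdot x$. Since $\operatorname{sp}(t)=t+\operatorname{sp}(-t)$, we may assume $\theta\le0$. Let $\varphi=\sqrt\sigma$ and $v=\operatorname{Var}\varphi(I)$. The numbers $v$ of all nodes sum to at most $S$. It therefore suffices to decompose $\operatorname{sp}(I)$ with the bounds $Cv$ and $C\sqrt N$. Integrals of indicators will do, because the cube has only finitely many halfspaces.

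Put $Y=\min(|Z|,1-\theta)$. The distribution of $Z$ is symmetric, and $\varphi'(t)\ge ce^{t/2}$ for $t\le1$. Hence
$$v\ge\tfrac14\,\mathbb E\big(\varphi(\theta+|Z|)-\varphi(\theta-|Z|)\big)^2\ge ce^\theta\,\mathbb E(e^{Y/2}-1)^2 .$$
Since $\mathbb EZ^4\le3\|w\|^4$, the Paley–Zygmund inequality gives $\Pr(|Z|\ge\|w\|/2)\ge3/16$. It follows that $v\ge ce^\theta\min(1,\|w\|^2)$.

Suppose first that $\|w\|\ge2$. The two lower bounds on $v$ give
$$\mathbb Ee^{\min(I,1)}\le e^\theta\,\mathbb Ee^Y\le2e^\theta\,\mathbb E(e^{Y/2}-1)^2+2e^\theta\le Cv .$$
In particular $G=\{I>1\}$ has probability at most $Cv$. With $\psi(t)=\operatorname{sp}(t)-t\,\mathbf 1\{t>1\}$ we have
$$\operatorname{sp}(I)=\mathbf 1_G\,I+\int\mathbf 1\{I>t\}\,d\psi(t).$$
The measure $|d\psi|$ is at most $e^tdt$ on $t<1$, and has mass at most 2 on $t\ge1$. So its total mass is bounded, and $\int\Pr(I>t)\,|d\psi|\le\mathbb Ee^{\min(I,1)}+2\Pr(G)\le Cv$.

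Suppose now that $0<\|w\|<2$; the case $w=0$ is trivial. Let $G$ be empty, and put $\psi(z)=\operatorname{sp}(\theta+z)-\operatorname{sp}(\theta)-\sigma(\theta)z$. Then $\operatorname{sp}(I)$ is an affine function plus
$$\psi(Z)=\int_0^{2\sqrt N}\big(\psi'(z)\mathbf 1\{Z>z\}-\psi'(-z)\mathbf 1\{-Z>z\}\big)\,dz .$$
Here $|\psi'(z)|\le\min(1,e^\theta|z|e^{|z|})$, so the total mass is at most $4\sqrt N$. By Hoeffding's inequality, the mass weighted by probabilities is at most
$$2e^\theta\int_0^\infty ze^ze^{-z^2/(2\|w\|^2)}dz\le Ce^\theta\|w\|^2\le Cv.\qquad\square$$

Next we show that a rare halfspace is concentrated on few subcubes. A *$\rho$-random subcube* leaves each coordinate free with probability $\rho$, independently, and fixes the others uniformly.

**Lemma 5.2** Let $s\ge2$ be an integer, $0<\kappa\le1$ and $\rho=2^{-s}\kappa$. Let $H$ be a halfspace of probability $q>0$, and let $q^*(H)$ be its density in a $\rho$-random subcube. Then
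$$\mathbb E\,q^*(H)^{1/s}\le q^{1-\kappa}\,(2+s\ln(1/q)).$$

**Proof:** Let $K$ be the set of free coordinates, and write $x=(y,z)$ with $y\in\{\pm1\}^K$. For a function $f\ge0$ put $f_K(y)=\mathbb E_zf(y,z)$. We need a hypercontractive inequality for erasures (see [17] for sharp forms):
$$\big(\mathbb E_{K,y}f_K(y)^s\big)^{1/s}\le\|f\|_{1+\kappa}. \tag{4}$$
In one dimension we may take $f=1+\xi x$ with $|\xi|\le1$, and then
$$\mathbb Ef_K^s=1-\rho+\rho\,\mathbb E(1+\xi x)^s\le1+\kappa\xi^2\le\|f\|_{1+\kappa}^2\le\|f\|_{1+\kappa}^s .$$
The middle inequality is Bonami's two-point inequality [18, Ch. 9]. Since $1+\kappa\le s$, the usual induction by Minkowski's inequality extends (4) to $N$ dimensions.

Let $H=\{w\cdot x>t\}$, and let $T(y)$ be the fraction of $y'\in\{\pm1\}^K$ with $w_K\cdot y'\ge w_K\cdot y$. If $(y,z)\in H$, then all these $(y',z)$ lie in $H$, so $q^*\ge T(y)$. Given $K$, we have $\Pr(T\le\zeta)\le\zeta$ for every $\zeta\ge0$. Thus $\tilde T=\max(T,q^s)$ satisfies $\mathbb E\,\tilde T^{-1}\le1+s\ln(1/q)$.

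The subcubes with $q^*\le q^s$ contribute at most $q$ to the expectation in the lemma. The others contribute
$$\mathbb E\big[\mathbf 1_H(y,z)\,(q^*)^{1/s-1}\mathbf 1\{q^*>q^s\}\big]\le\mathbb E\big[(\mathbf 1_H)_K(y)\,\tilde T(y)^{1/s-1}\big]\le q^{1/(1+\kappa)}\big(\mathbb E\,\tilde T^{-1}\big)^{1-1/s},$$
by Hölder's inequality and (4). As $1/(1+\kappa)\ge1-\kappa$, the claim follows. □

From now on we put $L=\ln(MN)$.

**Lemma 5.3** Fix an integer $s\ge2$ and $\delta>0$. Let $N/L$ be sufficiently large, let $t>0$, and put $R=L(S+1)$. There are a subcube of dimension at least $2^{-s-1}N/L$ and an $r$-piece function $f$ such that $|F-f|\le t$ on all but a fraction $2\delta$ of the subcube, and
$$r\le C\big(R^{s/(s-1)}+R^2/t^2\big).$$

**Proof:** Apply Lemma 5.2 with $\kappa=1/L$. Treating $q\ge e^{-3L}$ and $q<e^{-3L}$ separately, we get $\mathbb E\,q^*(H)^{1/s}\le C(Lq+e^{-L})$. By Lemma 5.1, the sum
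$$\sum_jq^*(G_j)^{1/s}+\sum_H|m_H|\,q^*(H)^{1/s}$$
has expectation at most $CR$. By the inequalities of Markov and Chebyshev, there is a subcube of the required dimension on which the sum is at most $R'=2CR$. We work on this subcube.

Keep the $r_1=\lceil(R'^s/\delta)^{1/(s-1)}\rceil$ sets $G_j$ of largest density. Each remaining set has $q^*(G_j)^{1/s}\le R'/r_1$. Their total density is therefore at most $R'(R'/r_1)^{s-1}\le\delta$. Dropping their terms changes $F$ on at most a fraction $\delta$ of the subcube, however large the functions $\ell_j$ are.

For the sum $\sum_Hm_H\mathbf 1_H$ we use Maurey's sampling argument [19]. We have $\sum_H|m_H|\,\|\mathbf 1_H\|_2\le R'$, since $s\ge2$. Draw $r_2$ halfspaces independently, with probabilities proportional to $|m_H|\,\|\mathbf 1_H\|_2$. Divide each term $m_H\mathbf 1_H$ drawn by its probability, and average. This estimate is unbiased and has mean squared $L^2$ error at most $R'^2/r_2$. With $r_2=\lceil R'^2/(\delta t^2)\rceil$, some outcome errs by more than $t$ on at most a fraction $\delta$ of the subcube. We obtain $f$ with $r\le r_1+r_2$ pieces. □

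A random polynomial admits no such compression.

**Lemma 5.4** There are $\delta,c_0>0$, depending only on $p$, such that the following holds with probability $1-o(1)$. On every subcube whose dimension $k$ satisfies $k^p\ge N\ln N$, every $r$-piece function with $r\le c_0k^{p-1}/\ln N$ differs from $P$ by more than $c_0k^{p/2}$ on more than a fraction $2\delta$ of the points.

**Proof:** Fix a subcube with free set $K$, and let $r=\lfloor c_0k^{p-1}/\ln N\rfloor$. Write $P=P_1+P_0$, where $P_1$ collects the monomials with $A\subseteq K$. We condition on $P_0$, which is independent of $P_1$. Let $\Psi$ be the class of $\pm1$-valued functions $\operatorname{sign}(f-P_0)$ on the subcube, where $f$ ranges over the $r$-piece functions and $\operatorname{sign}0=1$.

On $n$ points, the halfspaces $H_1,\dots,H_r$ have at most $(n+1)^{r(k+1)}$ joint traces, by the Sauer–Shelah lemma. Given the traces, $f-P_0$ lies in a linear space of dimension at most $(r+1)(k+1)+1$. So $\Psi$ has at most $(n+1)^{2(r+1)(k+1)}$ traces, and its VC dimension $\Delta$ satisfies
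$$\Delta\le C(r+1)k\ln N\le(Cc_0+o(1))k^p .$$

Consider the Gaussian process $\langle P_1,\psi\rangle=\sum_{A\subseteq K}g_A\hat\psi(A)$ for $\psi\in\Psi$. Its increments have standard deviation at most $\|\psi-\psi'\|_2$. The class $\Psi$ is covered by $(C/\epsilon)^{C\Delta}$ balls of radius $\epsilon$ in $L^2$, so Dudley's inequality bounds the expected supremum by $C\sqrt\Delta$ [24, Theorems 8.3.18 and 8.1.3]. The supremum is a 1-Lipschitz function of the $g_A$. By Gaussian concentration and a chi-square tail bound, except with probability $2e^{-2N}$ we have
$$\sup_{\psi\in\Psi}\langle P_1,\psi\rangle\le C\sqrt\Delta+2\sqrt N\le(C\sqrt{c_0}+o(1))k^{p/2},\qquad\|P_1\|_2\ge ck^{p/2}. \tag{5}$$
Here $c$ and $C$ do not depend on $c_0$. There are $3^N$ subcubes, so with probability $1-o(1)$ the bounds (5) hold for all subcubes in question.

Suppose that $|f-P|\le t=c_0k^{p/2}$ outside a set of density at most $2\delta$, and let $\psi=\operatorname{sign}(f-P_0)$. Outside that set, $P_1\psi\ge|P_1|-2t$. A polynomial of degree $p$ satisfies $\|P_1\|_1\ge e^{-p}\|P_1\|_2$ [18, Theorem 9.22]. Using the Cauchy–Schwarz inequality on the exceptional set, we get
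$$\langle P_1,\psi\rangle\ge\big(e^{-p}-2\sqrt{2\delta}\big)\|P_1\|_2-2t .$$
This contradicts (5) if $\delta=e^{-2p}/32$ and $c_0$ is small enough. □

Combining the last two lemmas gives the estimate on which both lower bounds rest.

**Proposition 5.5** Fix $p\ge3$, and let $P$ satisfy the conclusion of Lemma 5.4. There is a constant $c_1>0$ with the following property. Let $\beta>0$ and $k=N/L$. If $k^p\ge N\ln^2N$, and $F-\beta P$ is within $c_1\beta k^{p/2}$ of a constant on all configurations, then
$$S+1\ \ge\ c\,L^{-2}\,k^{p-3/2}\min(1,\beta k).$$

**Proof:** Apply Lemma 5.3 with $s=2p-2$, with $t=c_1\beta k^{p/2}$, and with the $\delta$ of Lemma 5.4. We get a subcube of dimension at least $2^{-s-1}k$ on which $P$ is within $2c_1k^{p/2}$ of an $r$-piece function, outside a fraction $2\delta$. If $c_1$ is small, Lemma 5.4 forces $r\ge ck^{p-1}/L$. So one of $R^{s/(s-1)}$ and $R^2/t^2$ is at least $ck^{p-1}/L$. In the first case $R\ge ck^{p-3/2}/L$, and in the second $R\ge c\beta k^{p-1/2}/L$. □

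## 6 Networks on which all small machines are slow

We begin with the setting of [16], where further evidence is entered by clamping the machine.

**Proposition 6.1** Fix $p\ge3$, $d\ge1$ and $0<\gamma\le\gamma_p$. With probability $1-o(1)$, the $p$-spin network (2) has the following property. Take any machine of block size $d$ that has error 1 under every clamping and satisfies $L=\ln(MN)\le cN^{1/p}$. Then the average of $\ln\tau_{\rm BM}$, over the clampings that leave exactly one variable free, is at least
$$c\,N^{p/2-1}/L^{p+3/2}-C .$$

**Proof:** Let $P$ satisfy Lemmas 2.1 and 5.4, and put $\beta=\gamma N^{-(p-1)/2}$. The empty clamping shows that $F-\beta P$ is within 1 of a constant. The bound on $L$ gives $c_1\beta k^{p/2}=c_1\gamma\sqrt N/L^{p/2}\ge1$ and $k^p\ge N^{p-1}$. Since $\beta k\le1$, Proposition 5.5 yields
$$S+1\ge cN^{p/2}/L^{p+3/2}. \tag{6}$$

Now clamp all variables except $u$ according to $x$, and let $\tau(x,u)\ge1$ be the relaxation time. The chain has at most $2^d$ states. Both $x$ and $x^u$ have stationary probability at least $\omega=\frac12\exp(-1-|V(x)-V(x^u)|)$. By (1), every cut separating them is crossed by a pair with $Q\ge\omega/(2\cdot4^d\,\tau(x,u))$. Hence $x$ and $x^u$ are joined by a path of fewer than $2^d$ such pairs. Lemma 3.3 and the triangle inequality give
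$$\|\Phi(x)-\Phi(x^u)\|^2\le C\big(\ln\tau(x,u)+1+|V(x)-V(x^u)|\big).$$
By Lemma 2.1, $\mathbb E_x(V(x)-V(x^u))^2=4\beta^2\sum_{A\ni u}g_A^2\le8$. The Poincaré inequality of the cube now gives
$$S\le\tfrac14\sum_u\mathbb E_x\|\Phi(x)-\Phi(x^u)\|^2\le CN\big(\mathbb E_{x,u}\ln\tau(x,u)+1\big).$$
Comparing this with (6) completes the proof. □

Thus a machine of polynomial size has relaxation time at least $\exp(N^{p/2-1-o(1)})$ on a problem that the sequential sampler solves in one step. In the other direction, Lemma 2.1 gives $W=O(N^{(p-1)/2})$, so the first mapping of Proposition 4.1 achieves $\exp(O(N^{(p-1)/2}))$ under every clamping. No machine of polynomial size and bounded block size improves this exponent by more than a factor $N^{1/2+o(1)}$.

For $p=2$ we have $\|J\|=O(1)$, and the third mapping gives $\tau_{\rm BM}=O(N)$ with $O(N^3)$ pattern nodes. In this family the loss therefore begins exactly at three parents per child.

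One might hope to escape by compiling a separate machine for each body of evidence. For $d=1$ this fails too. We use a tree of partial assignments in the manner of Sinclair and Jerrum [22], in which every edge is a cut that the machine must cross.

**Proposition 6.2** Fix $0<\varepsilon<1/2$ and $\alpha\ge1$. For all large $n$ there is a Bayesian network with $2n$ variables, polynomially many observed children and bounded in-degree, such that the following hold when no variable is clamped.

1. The sequential sampler has $\tau_{\rm seq}=O(n^3)$.
2. Every machine with $d=1$ and error 1 has $M>\exp(n^{1/2-\varepsilon})$ or $\tau_{\rm BM}>\exp(n^\alpha)$.

**Proof:** We construct a network for each $\beta\in[n^{-(p+1)/2},1]$, where $p=\lceil(\alpha+6)/\varepsilon\rceil$, and prove the second claim for machines of error $\beta$. The proposition is the case $\beta=1$.

Choose $P$ on $n$ variables satisfying Lemmas 2.1 and 5.4. Let $B=Cn^{(p+1)/2}$ bound $|P|$ on $\{\pm1\}^n$, and hence, by multilinearity, on $[-1,1]^n$. We write the variables of the network as $y_1^+,y_1^-,\dots,y_n^+,y_n^-\in\{0,1\}$, in this order, and put $t_i=y_i^++y_i^-$ and $x_i=y_i^+-y_i^-$. With $\Lambda=n^p$, define
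$$X(y)=\sum_{i=1}^ny_i^+y_i^-+\sum_{i=2}^nt_i(1-y_{i-1}^+)(1-y_{i-1}^-),$$
$$V(y)=-(\ln2)\sum_it_i-\Lambda X(y)+\beta t_n\,(P(x)-B).$$
This potential has degree at most $p+1$, so section 2 gives a network of the required kind.

*The sequential sampler.* Let the *predecessor* $\bar y$ of a state $y\ne0$ be obtained by switching off its last 1. This arranges all states in a tree of depth $2n$ with root 0.

In a step from $\bar y$ to $y$, the integer $X$ cannot decrease. It stays the same only if the new 1 belongs to the pair immediately after the last nonzero pair (the first pair, if $\bar y=0$), which leaves at most two choices. The last term of $V$ can increase only when $t_n$ goes from 1 to 2. It then increases by at most $2\beta B\le\Lambda/2$, and $X$ increases as well.

Consequently, if $y'$ lies $j$ steps below $y$, then
$$\mu(y')\le2^{-j}e^{-\Lambda(X(y')-X(y))/2}\mu(y).$$
The subtree of $y$ therefore has probability at most $(n+1+4^ne^{-\Lambda/2})\mu(y)\le(n+2)\mu(y)$. In particular $\mu(0)\ge1/(n+2)$. Since $\mu(y)\le\mu(\bar y)$, the sequential sampler has $Q(y,\bar y)\ge\mu(y)/(4n)$. The Cauchy–Schwarz inequality along paths to the root gives
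$$\operatorname{Var}f\le\sum_y\mu(y)(f(y)-f(0))^2\le2n(n+2)\sum_{y\ne0}\mu(y)(f(y)-f(\bar y))^2\le8n^2(n+2)\,\mathcal E(f).$$

*The machine.* Suppose that it has error $\beta$, that $M\le\exp(n^{1/2-\varepsilon})$, and that $\tau_{\rm BM}\le\exp(n^\alpha)$. Call $y$ *legal* if $X(y)=0$, that is, if $(t_1,\dots,t_n)$ consists of ones followed by zeros. Under single flips the legal states form a binary tree of depth $n$. An illegal state has $V\le-\Lambda$, while $V(0)=0$, so it has $\nu\le e^{1-\Lambda}$.

We claim that $Q(a,a')\le e^{1-\Lambda}$ for all distinct $a,a'$ that are not adjacent legal states. This is clear if one of them is illegal. Otherwise they span a subcube of dimension at least 2. That subcube contains a 4-cycle, and so it contains an illegal state $b$. Let $b'$ be the corner opposite to $b$. Given $h$, the feature nodes are independent, so $\pi(a,h)\pi(a',h)=\pi(b,h)\pi(b',h)$. By (3), $Q(a,a')=Q(b,b')\le\nu(b)$, as claimed.

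Let $y\ne0$ be legal, and apply (1) to the set of legal states in its subtree. The only pair of adjacent legal states crossing this cut is $\{y,\bar y\}$. We also have $\nu(y)\nu(0)\ge e^{-2}(n+2)^{-2}2^{-n}e^{-2\beta B}$. Since $n^\alpha+\beta B=o(\Lambda)$, it follows that
$$Q(y,\bar y)\ge\nu(y)\nu(0)/\tau_{\rm BM}-16^ne^{1-\Lambda}\ge\exp(-C(n^\alpha+\beta B)).$$
By Lemma 3.3 and the triangle inequality, every leaf $y$ of the legal tree satisfies $\|\Phi(y)-\Phi(0)\|^2\le Cn^2(n^\alpha+\beta B)$.

The leaves are the states $y_i^\pm=(1\pm x_i)/2$ with $x\in\{\pm1\}^n$. We may thus regard the machine as one of block size 2 for the $n$ variables $x$. As $\beta n^{(p+1)/2}\ge1$, its spread satisfies
$$S+1\le C\beta\,n^{p/2+\alpha+5/2}.$$
On the leaves, $F-\beta P$ is within $\beta$ of a constant. Moreover $L\le2n^{1/2-\varepsilon}$ and $k\ge\frac12n^{1/2+\varepsilon}$. Proposition 5.5 therefore applies, and gives
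$$S+1\ge c\beta\,n^{-1}n^{(1/2+\varepsilon)(p-3/2)}\ge c\beta\,n^{p/2+\varepsilon p-5/2}\ge c\beta\,n^{p/2+\alpha+7/2}.$$
For large $n$ the two bounds contradict each other. □

For $\beta=1$ the leaves of the legal tree may be very improbable. For $\beta=n^{-(p+1)/2}$ they carry probability $\Omega(1/n)$, and the conclusion holds for machines of inverse polynomial error $\beta$. In either case, Proposition 4.1 gives the same network an accurate machine of polynomial size, and another with $4^n$ pattern nodes and relaxation time $O(n^5)$. Small size and high speed are each attainable, but not together.

## 7 Conclusion and future work

We showed that, for two-layer machines of bounded block size, an exponential loss against sequential Gibbs sampling cannot always be avoided by a better polynomial-size mapping. The loss occurs for targets that have small representations and that the sequential sampler handles quickly. It comes from the number of pattern nodes that must respond when one variable changes.

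The results concern relaxation at a fixed temperature, with every probability approximated multiplicatively. They do not cover approximation in total variation, unrestricted auxiliary feature nodes, or cooling schedules that seek a most probable configuration without sampling the posterior.

Several questions remain. The exponents of our upper and lower bounds for the $p$-spin network differ by a factor $N^{1/2+o(1)}$, and we have not shown that small machines are slow on this network when no variable is clamped. The size at which fast machines first appear in Proposition 6.2 lies between $\exp(n^{1/2-\varepsilon})$ and $4^n$. Finally, our networks are random, and explicit examples would be of interest.
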